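\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand\re{\mathbb{R}}
\newcommand\rp{\mathbb{R}_{\ge 0}}
\newcommand\ck{\mathcal{K}}
\newcommand\ct{\mathcal{T}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Sharp Lyapunov-Based Small-Gain Theorem for Fixed-Time ISS: Finite Networks, Monotone Gains, and Worst-Case Settling Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite networks of continuous-time systems in which every subsystem has a Lyapunov function, in implication form, for fixed-time input-to-state stability (FxT-ISS). The coupling is described by a continuous monotone gain operator. We give a condition on this operator that holds if and only if all networks with the given gains and decay rates are FxT-ISS. For gains combined by maximization, it says that no cycle gain exceeds the identity. This strengthens the small-gain theorem of Tang, Krstic and Poveda, which requires two subsystems, a strict inequality, and gain bounds that are sums of powers or inverses of such sums. Under the same condition we determine exactly the worst settling time over these networks. It is the length of a shortest monotone path through the decay points of the operator, and it never exceeds the sum of the settling-time bounds of the subsystems. A planar example is covered by our theorem although it has no locally Lipschitz Lyapunov function with a fixed-time decay rate of power type. We also obtain a finite-time version of the theorem and an application to diagonally dominant games.
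\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation}
A finite-time stable system reaches its equilibrium exactly \cite{bhat}, and a fixed-time stable system does so before a deadline common to all initial states \cite{andrieu,polyakov}. When a system is assembled from components with such deadlines, a designer needs to know whether the assembly has a deadline as well, and what it is. This paper answers both questions, in the worst case, when the available information consists of the gains and decay rates of Lyapunov functions for the components.

\subsection{Literature Review}
The nonlinear small-gain theorem for input-to-state stability (ISS) was proved in \cite{jtp} and given a Lyapunov form in \cite{jmw}. Its network versions rely on cycle conditions or on paths of decay for a monotone gain operator \cite{drw,kj,kz}. Small-gain conditions are also known to be necessary for the stability of whole classes of interconnections \cite{ito}. A recent survey is \cite{survey}.

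For finite-time ISS, there is a trajectory-based theorem \cite{hong}, a Lyapunov-based theorem for finite networks whose gains have power-type bounds near the origin \cite{llj}, and a theorem for infinite networks with linear gains \cite{pav}. For FxT-ISS \cite{lopez}, the trajectory-based theorem of \cite{zim} places extra conditions on the settling-time functions and the gains. (Our account of \cite{llj,zim} follows \cite{tkp}. We have not been able to consult the related journal article \cite{zim2}.) Discrete-time interconnections are treated in \cite{rp}.

The closest work is that of Tang, Krstic and Poveda \cite{tkp}, which extends \cite{tkp0} to systems with inputs. They consider two subsystems with decay rates $ar^p+br^q$, $0<p<1<q$, and gains $\gamma_1,\gamma_2\in\ck_\infty$. Their Theorem 1 gives FxT-ISS if there are majorants $\hat\gamma_i\ge\gamma_i$ with $\hat\gamma_1\circ\hat\gamma_2(r)<r$ for $r>0$, each being a finite sum of powers with positive derivative or the inverse of such a sum. They leave three problems open: weakening this structural hypothesis, treating larger networks, and expressing the settling time through those of the subsystems.

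\subsection{Contributions}
We solve these three problems for finite networks with Lyapunov inequalities in implication form.
\begin{enumerate}
\item Theorem \ref{thm_main} characterizes the continuous monotone gain operators for which all networks with given fixed-time decay rates are FxT-ISS. No algebraic form is imposed on the gains or the rates. Corollary \ref{cor_ft} does the same for finite-time ISS.
\item For these operators, Theorem \ref{thm_main} also identifies the smallest deadline $T^*$ valid for all such networks. If $T_i$ is the deadline certified for subsystem $i$, then $\max_iT_i\le T^*\le\sum_iT_i$. The FxT-ISS estimate holds with the deadline $T^*$ itself.
\item For gains combined by maximization, Theorem \ref{thm_max} reduces our condition to the non-strict cycle condition. It also shows that the worst-case settling time is a continuous max-separable function which serves as a Lyapunov function for the network.
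\end{enumerate}
Necessity and exactness refer to the class of networks that share the given gains and rates. A particular network may be stable when our condition fails, and may settle well before $T^*$.

\subsection{Relation to the Method of \cite{tkp}}
The proof in \cite{tkp} rescales the subsystem Lyapunov functions to obtain a locally Lipschitz Lyapunov function with a two-power decay rate. Proposition \ref{prop_ex} shows that no such function need exist once the structural hypothesis is dropped. We instead measure each Lyapunov function by the time it needs to reach zero, and enclose the trajectories in a shrinking box.

Several ingredients are borrowed. Decay points and paths of decay come from \cite{drw}, and our condition is a non-strict variant of the $\oplus$-monotone bounded invertibility property of \cite{kz}. The use of settling times as Lyapunov functions, and of their behavior to rule out regular Lyapunov functions, goes back to \cite{bhat}. Max-separable Lyapunov functions were built from a decreasing trajectory in \cite{rrd}. Our lower bound uses penalization, a standard device for obstacle and reflection problems.

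Section \ref{sec_pre} collects the tools. Section \ref{sec_main} contains the main results and the example, Section \ref{sec_game} the application to games, and Section \ref{sec_con} the conclusions. Technical lemmas are proved in the Appendix.

\section{PRELIMINARIES}\label{sec_pre}
\subsection{Notation}
Let $[N]=\{1,\dots,N\}$, $[r]_+=\max\{r,0\}$ and $\one=(1,\dots,1)$. Inequalities, minima and infima of vectors are componentwise, and $v\gg0$ means that all entries are positive. A map is \emph{monotone} if it preserves $\le$. The Euclidean norm is $|\cdot|$ and the essential supremum norm is $|\cdot|_\infty$. The class $\ck$ consists of the continuous strictly increasing functions on $\rp$ that vanish at zero, and $\ck_\infty$ of its unbounded members. We write $D^+$ for the upper right Dini derivative in time.

For a locally Lipschitz function $U$, the Dini and Clarke directional derivatives are
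\[
DU(x;d)=\limsup_{h\downarrow0}\frac{U(x+hd)-U(x)}{h},\qquad
U^\circ(x;d)=\limsup_{y\to x,\ h\downarrow0}\frac{U(y+hd)-U(y)}{h}.
\]
The function $U^\circ(x;\cdot)$ is convex and continuous. Moreover, $U^\circ(x;d)$ is the upper limit of $\nabla U(y)^\top d$ as $y\to x$ through points of differentiability \cite[Prop.~2.1.1, Thm.~2.5.1]{clarke}.

A \emph{rate} is a continuous function $\Psi:\rp\to\rp$ that vanishes exactly at zero and satisfies $\int_0^1dr/\Psi(r)<\infty$. Given rates $\Psi_1,\dots,\Psi_N$, we set
\begin{equation}\label{clock}
\tau_i(r)=\int_0^r\frac{d\rho}{\Psi_i(\rho)},\qquad T_i=\lim_{r\to\infty}\tau_i(r).
\end{equation}
Each $\tau_i$ is an increasing homeomorphism of $\rp$ onto $[0,T_i)$. Finiteness of $T_i$ is the familiar integral test for fixed-time convergence; see, e.g., \cite{garg}. For $\Psi_i(r)=ar^p+br^q$ with $a,b>0$ and $0<p<1<q$, one has $T_i\le\frac1{a(1-p)}+\frac1{b(q-1)}$.

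\subsection{Auxiliary Lemmas}
Fix rates $\Psi_1,\dots,\Psi_N$ and a continuous monotone map $G:\rp^N\to\rp^N$. A vector $b$ with $G(b)\le b$ is a \emph{decay point}. Define
\[
E(G)=\{v\in\rp^N:\ v_i<G_i(v)\text{ for every $i$ with }v_i>0\}.
\]
This set always contains $0$.

\begin{definition}
A \emph{$G$-schedule} is a nonincreasing map $z:\rp\to\rp^N$ such that every $z(t)$ is a decay point and every $\tau_i\circ z_i$ is $1$-Lipschitz. A \emph{$G$-trajectory} is a continuous map $v:[0,t_{\max})\to\rp^N$ such that, for all $t$ and $i$,
\[
v_i(t)>0\ \text{ and }\ v_i(t)\ge G_i(v(t))\quad\Longrightarrow\quad D^+(\tau_i\circ v_i)(t)\le-1.
\]
\end{definition}

Thus $E(G)$ is the set where no component of a trajectory is forced to decrease. The next three lemmas produce decay points, produce schedules, and show that schedules bound trajectories.

\begin{lemma}\label{lem_point}
If $E(G)$ is bounded, then its closure contains a decay point.
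\end{lemma}
\begin{proof}
Fix $h>0$ and start from $v=0$. As long as some $i$ satisfies $v_i+h<G_i(v)$, add $h$ to $v_i$. By monotonicity, $v$ stays in $E(G)$. The procedure therefore stops, at a point $v^h\in E(G)$ with $G(v^h)\le v^h+h\one$. Any limit point as $h\downarrow0$ is a decay point.
\end{proof}

\begin{lemma}\label{lem_sched}
For every decay point $b$ there is a $G$-schedule $z$ with $z(0)=b$ and $z(S)\in\overline{E(G)}$, where
$S=\sum_{i}[\tau_i(b_i)-\tau_i(G_i(0))]$.
\end{lemma}
\begin{proof}
For $h>0$, build a path $z^h$ from $b$ as follows. If the current point $v$ is in $E(G)$, stay there forever. Otherwise choose $i$ with $v_i>0$ and $v_i\ge G_i(v)$, and lower $\tau_i(v_i)$ at unit speed by $\min\{h,\tau_i(v_i)\}$, keeping the other components fixed. Each step lowers $\sum_i\tau_i(v_i)$ by $h$ or makes a component zero, so there are finitely many steps.

We have
\begin{equation}\label{almost}
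\tau_i(G_i(z^h(t)))\le\tau_i(z_i^h(t))+h\qquad\text{for all $t$ and $i$}.
\end{equation}
Indeed, $G(z^h(t))$ is nonincreasing, and the inequality holds without the term $h$ at time zero and at the start of every step that moves component $i$.

The total duration of the steps equals the total decrease of $\sum_i\tau_i(z^h_i)$. By \eqref{almost} and $G\ge G(0)$, it is at most $S+Nh$. Hence $z^h(S+Nh)\in E(G)$. By the Arzel\`a--Ascoli theorem, the functions $\tau_i\circ z_i^h$ converge locally uniformly along a sequence $h\downarrow0$. The corresponding limit of $z^h$ has all the stated properties.
\end{proof}

\begin{lemma}\label{lem_comp}
Let $v$ be a $G$-trajectory and $z$ a $G$-schedule with $z(0)\gg0$ and $v(0)\le z(0)$. Then $v(t)\le z(t)$ for all $t<t_{\max}$.
\end{lemma}
\begin{proof}
All assertions about $v$ are restricted to its domain. We first prove a claim. Let $y$ be a path of decay points on $[a,a')$ with $v(a)\le y(a)$, such that all $\tau_i\circ y_i$ are $\lambda$-Lipschitz for some $\lambda<1$. Suppose that, for each $i$, either $y_i>0$ throughout $[a,a')$ or $v_i=0$ throughout $[a,a')$. Then $v\le y$ on $[a,a')$.

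If the claim fails, let $t$ be the infimum of the times of failure, so that $v(t)\le y(t)$. If $v_i$ vanishes identically or $v_i(t)<y_i(t)$, then $v_i\le y_i$ shortly after $t$. For every other index,
\[
0<v_i(t)=y_i(t),\qquad v_i(t)\ge G_i(y(t))\ge G_i(v(t)).
\]
Hence $D^+(\tau_i\circ v_i)(t)\le-1<-\lambda$, and again $v_i\le y_i$ shortly after $t$. This contradicts the choice of $t$.

Now fix $\lambda\in(0,1)$ and put $y(t)=z(\lambda t)$. Let $t_1<\dots<t_k$ be the times at which some component of $y$ first vanishes, and set $t_0=0$, $t_{k+1}=\infty$. We show by induction that $v(t)\le y(t_l)$ for all $t\ge t_l$. For $l=0$, apply the claim to the constant path $y(0)$.

Assume the statement for $l$. If $y_i(t_l)=0$, then $v_i=0$ from time $t_l$ on. The other components of $y$ are positive on $[t_l,t_{l+1})$. The claim thus gives $v\le y$ on this interval. For $t'$ in this interval, the claim applied to the constant path $y(t')$ gives $v(t)\le y(t')$ for all $t\ge t'$. If $l<k$, letting $t'\uparrow t_{l+1}$ completes the induction step.

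We have shown along the way that $v(t)\le z(\lambda t)$ for all $t$. Let $\lambda\uparrow1$.
\end{proof}

\subsection{Fixed-Time Input-to-State Stability}
Consider
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\re^n,\quad u\in\re^m,
\end{equation}
with $f$ continuous, $f(0,0)=0$, and measurable essentially bounded inputs. Solutions are maximal Carath\'eodory solutions and need not be unique. A solution is \emph{unforced} if $u=0$. Its \emph{settling time} is the infimum of the $t\ge0$ such that it vanishes on $[t,\infty)$. We denote by $\ct(r)$ the supremum of the settling times of unforced solutions with $|x(0)|\le r$. The following definition of FxT-ISS is the one used in \cite{tkp}.

\begin{definition}
System \eqref{sys} is \emph{finite-time ISS} if all solutions exist on $\rp$ and satisfy
\begin{equation}\label{iss}
|x(t)|\le\beta(|x(0)|,t)+\varrho(|u|_\infty),\qquad t\ge0.
\end{equation}
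Here $\varrho\in\ck$, and $\beta$ is continuous, nonincreasing in $t$, with $\beta(\cdot,0)\in\ck$ and $\beta(r,t)=0$ for $t\ge T(r)$, where $T$ is continuous and $T(0)=0$. The system is \emph{FxT-ISS with deadline $\bar T<\infty$} if, in addition, $T(r)\le\bar T$ for all $r$.
\end{definition}

We use one standard compactness fact. Suppose that solutions $x^k$, with inputs $|u^k|_\infty\to0$, are uniformly bounded on each compact subset of an interval. Then a subsequence converges locally uniformly to an unforced solution on that interval. This follows from the Arzel\`a--Ascoli theorem and the integral form of \eqref{sys}.

\section{A SHARP FXT-ISS SMALL-GAIN THEOREM}\label{sec_main}
\subsection{Main Result}
Let \eqref{sys} be a network
\begin{equation}\label{net}
\dot x_i=f_i(x,u),\qquad x_i\in\re^{n_i},\quad i\in[N].
\end{equation}
A \emph{gain operator} is a continuous monotone map $\Gamma:\rp^N\times\rp\to\rp^N$ such that $\chi_i:=\Gamma_i(0,\cdot)\in\ck_\infty$ for every $i$. We write $\Gamma^s=\Gamma(\cdot,s)$ and $\chi=(\chi_1,\dots,\chi_N)$. Fix a gain operator and rates $\Psi_1,\dots,\Psi_N$.

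\begin{assumption}\label{ass}
There are locally Lipschitz functions $V_i:\re^{n_i}\to\rp$ and $\underline\alpha_i,\overline\alpha_i\in\ck_\infty$ with $\underline\alpha_i(|x_i|)\le V_i(x_i)\le\overline\alpha_i(|x_i|)$, such that, for all $i$, $u$ and $x$ with $x_i\ne0$,
\begin{equation}\label{imp}
V_i(x_i)\ge\Gamma_i(V(x),|u|)\quad\Longrightarrow\quad V_i^\circ(x_i;f_i(x,u))\le-\Psi_i(V_i(x_i)),
\end{equation}
where $V(x)=(V_1(x_1),\dots,V_N(x_N))$.
\end{assumption}

A network of any dimensions, together with functions $V_i$ satisfying Assumption \ref{ass}, is called \emph{admissible}. In \cite{tkp} the implication is stated with the Dini derivative. For the gains considered there, the two versions are equivalent by Lemma \ref{lem_dini} in the Appendix.

Our small-gain condition is
\begin{equation}\label{sg}
E(\Gamma^0)=\{0\},\qquad\text{and}\qquad E(\Gamma^s)\text{ is bounded for every }s>0.
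\end{equation}
To describe the settling time, define for $v\gg0$
\begin{equation}\label{theta}
\Theta(v)=\inf\{S:\ \text{some $\Gamma^0$-schedule $z$ has }z(0)\ge v\text{ and }z(S)=0\},\qquad T^*=\sup_{v\gg0}\Theta(v).
\end{equation}
In other words, $\Theta(v)$ is the least length of a monotone path of decay points from a point above $v$ to the origin, in the metric $\max_i|\tau_i(a_i)-\tau_i(b_i)|$. It depends only on the gains and the rates.

\begin{thm}[Sharp FxT-ISS Small-Gain Theorem]\label{thm_main}
Let $\Gamma$ be a gain operator and let $\Psi_1,\dots,\Psi_N$ be rates with $T_i<\infty$ for all $i$.
\begin{enumerate}
\item If \eqref{sg} holds, then every admissible network is FxT-ISS with deadline $T^*$, and
\begin{equation}\label{sum}
\max_iT_i\le T^*\le\sum_{i=1}^NT_i.
\end{equation}
\item If \eqref{sg} holds and $v\gg0$, then $\Theta(v)$ is the supremum of the settling times of unforced solutions with $V(x(0))\le v$, taken over all admissible networks. In particular, no deadline smaller than $T^*$ is valid for all admissible networks.
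\item If \eqref{sg} fails, then some admissible network is not even ISS.
\end{enumerate}
\end{thm}

\begin{proof}
In Steps 1--4 we assume \eqref{sg}. The function $R(s)=\sup\{|v|:v\in E(\Gamma^s)\}$ is then finite and nondecreasing, with $R(0)=0$. For $s>0$, Lemma \ref{lem_point} gives a decay point $b(s)$ of $\Gamma^s$ with $|b(s)|\le R(s)$. By monotonicity, $b(s)\ge\chi(s)\gg0$, and $b(s)$ is a decay point of $\Gamma^{s'}$ for every $s'\le s$.

\emph{Step 1: Bounds on solutions.} Fix an admissible network and let
$\kappa(r)=1+r+\max_i\chi_i^{-1}(\overline\alpha_i(r))$. Consider a solution with $|x(0)|\le r$ and $|u|_\infty\le s\le r$. By Lemma \ref{lem_traj} in the Appendix, $V(x(\cdot))$ is a $\Gamma^s$-trajectory. It starts below the decay point $b(\kappa(r))$. Lemmas \ref{lem_sched} and \ref{lem_comp} show that the solution is bounded, hence defined on $\rp$, and that
\begin{align}
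|V(x(t))|&\le R(\kappa(r))&&\text{for }t\ge0,\label{bd1}\\
|V(x(t))|&\le R(s)&&\text{for }t\ge\sum_i\big[\tau_i(R(\kappa(r)))-\tau_i(\chi_i(s))\big].\label{bd2}
\end{align}
The waiting time in \eqref{bd2} is at most $\sum_i[T_i-\tau_i(\chi_i(s))]$. This bound does not depend on $r$ and tends to zero as $s\to\infty$. Since we may enlarge $s$ and then $r$, we obtain:
\begin{itemize}
\item[(P1)] There is a nondecreasing function $A$ such that $|x(t)|\le A(\max\{|x(0)|,|u|_\infty\})$ for all solutions and all $t\ge0$.
\item[(P2)] For all $\delta>0$ and $s\ge0$ there is $B(\delta,s)<\infty$ such that $|x(t)|\le B(\delta,s)$ whenever $t\ge\delta$ and $|u|_\infty\le s$.
\end{itemize}

\emph{Step 2: Upper bound on the settling time.} Given $v\gg0$, choose $s$ with $\chi(s)\ge v$. Apply Lemma \ref{lem_sched} to $\Gamma^0$ and $b(s)$. Since $E(\Gamma^0)=\{0\}$, it gives $\Theta(v)\le\sum_i\tau_i(b_i(s))$. The speed limit on schedules gives $\Theta(v)\ge\max_i\tau_i(v_i)$. This proves \eqref{sum}. By Lemma \ref{lem_comp}, an unforced solution with $V(x(0))\le v$ settles no later than $\Theta(v)$. Hence $\ct(r)$ is finite and at most $T^*$ for all $r$.

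\emph{Step 3: Small initial states.} The only unforced solution from $0$ is the zero solution. Otherwise we could precede a nonzero one by an arbitrarily long rest at the origin, contradicting $\ct(0)<\infty$. Let $x^k$ be unforced solutions with $x^k(0)\to0$. By (P1) and compactness, $x^k\to0$ locally uniformly. For large $k$ they vanish after time $\ct(1)$, so the convergence is uniform on $\rp$.

Given $\varepsilon>0$, there is therefore $r>0$ such that unforced solutions with $|x(0)|\le r$ satisfy $V_i(x_i(t))<\varepsilon$ for all $i$ and $t$. For these solutions, $V(x(\cdot))$ is also a $G$-trajectory for
\[
G=\min\{\Gamma^0,\varepsilon\one\},
\]
because $\varepsilon>v_i\ge G_i(v)$ implies $v_i\ge\Gamma^0_i(v)$. This map has the decay point $\varepsilon\one$, and $E(G)\subset E(\Gamma^0)=\{0\}$. Lemmas \ref{lem_sched} and \ref{lem_comp} give $\ct(r)\le\sum_i\tau_i(\varepsilon)$. We conclude:
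\begin{itemize}
\item[(P3)] $\ct(r)\le T^*$ for all $r$, and $\ct(r)\to0$ as $r\downarrow0$.
\end{itemize}
By Lemma \ref{lem_kl} in the Appendix, (P1)--(P3) imply FxT-ISS with deadline $T^*$. This proves item 1).

\emph{Step 4: Lower bound on the settling time.} For continuous functions $k_i:\re^N\to\rp$, consider the network with scalar states and a scalar input
\begin{equation}\label{pen}
\dot x_i=-\sgn(x_i)\Psi_i(|x_i|)+k_i(x)\big[\Gamma_i(V(x),|u|)-|x_i|\big]_+,\qquad V_i(x_i)=|x_i|.
\end{equation}
Its right-hand side is continuous and vanishes at $(0,0)$. The bracket vanishes under the premise of \eqref{imp}, so the network is admissible, whether or not \eqref{sg} holds.

Let $S$ be the supremum in item 2). By Step 2, $S\le\Theta(v)<\infty$. For $k\in\mathbb N$, let $x^k$ be an unforced solution of \eqref{pen} with $k_i\equiv k$ and $x^k(0)=v$. It is nonnegative, since $\dot x_i>0$ whenever $x_i<0$. It vanishes on $[S,\infty)$, and by \eqref{bd1} it is bounded uniformly in $k$. Integrating \eqref{pen} gives
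\begin{equation}\label{small}
\int_0^\infty\big[\Gamma^0_i(x^k(t))-x_i^k(t)\big]_+dt=\frac1k\left(\int_0^S\Psi_i(x_i^k(t))\,dt-v_i\right)\longrightarrow0.
\end{equation}
The continuous nonnegative function $\tau_i\circ x_i^k$ has derivative at least $-1$ wherever it is positive. Hence $t\mapsto\tau_i(x_i^k(t))+t$ is nondecreasing. By Helly's selection theorem, a subsequence of $x^k$ converges pointwise to a function $y$. This function has $y(0)=v$, vanishes on $[S,\infty)$, and every $\tau_i(y_i(t))+t$ is nondecreasing. By \eqref{small} and Fatou's lemma, $\Gamma^0(y(t))\le y(t)$ for all $t$ in a set $J\subset\rp$ of full measure.

For $t>0$ define
\[
z(t)=\inf\{y(a):a\in J,\ a<t\},
\]
and let $z(0)=\lim_{t\downarrow0}z(t)$. The map $z$ is nonincreasing. For $a\in J$ with $a<t$ we have $\Gamma^0(z(t))\le\Gamma^0(y(a))\le y(a)$. So $z(t)$ is a decay point for $t>0$, and by continuity of $\Gamma^0$ also for $t=0$. If $a<t\le a'<t'$ with $a,a'\in J$, then
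\[
\tau_i(y_i(a'))\ge\tau_i(y_i(a))-(a'-a)\ge\tau_i(z_i(t))-(t'-a).
\]
Letting $a\uparrow t$ and taking the infimum over $a'$ gives $\tau_i(z_i(t'))\ge\tau_i(z_i(t))-(t'-t)$. Thus $z$ is a $\Gamma^0$-schedule. From $\tau_i(y_i(a))\ge\tau_i(v_i)-a$ we get $z(0)\ge v$. Finally, $z$ vanishes after $S$, hence at $S$ by continuity. Therefore $\Theta(v)\le S$, which proves item 2).

\emph{Step 5: Necessity.} Let $v\in E(\Gamma^s)$, and prescribe
\[
k_i(v)=\frac{\Psi_i(v_i)}{\Gamma_i(v,s)-v_i}\ \text{ if }v_i>0,\qquad k_i(v)=0\ \text{ if }v_i=0.
\]
Then $v$ is an equilibrium of \eqref{pen} for the input $u\equiv s$. Any estimate \eqref{iss} with $\beta(r,t)\to0$ as $t\to\infty$ forces $|v|\le\varrho(s)$. This is impossible if $s=0$ and $v\ne0$. If instead some $E(\Gamma^s)$ is unbounded, choose in it a sequence with norms increasing strictly to infinity. It forms a closed discrete set, so by Tietze's theorem there are continuous $k_i\ge0$ with the prescribed values at all its points. These equilibria cannot all satisfy $|v|\le\varrho(s)$. This proves item 3).
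\end{proof}

The functions $\beta$ and $\varrho$ in item 1) depend on the network, and $\varrho$ is obtained by compactness. The deadline does not depend on the network. The same method applies when the integrals $T_i$ are allowed to diverge.

\begin{cor}\label{cor_ft}
Let $\Gamma$ be a gain operator and let $\Psi_1,\dots,\Psi_N$ be any rates. All admissible networks are finite-time ISS if and only if \eqref{sg} holds. In that case, for $v\gg0$, the number $\Theta(v)$ is finite and equals the supremum in item 2) of Theorem \ref{thm_main}.
\end{cor}
The proof is in the Appendix.

\begin{remark}\label{rem_path}
Any path of decay yields a computable deadline. Let $\sigma(r)$, $r\ge0$, be decay points of $\Gamma^0$, with each $\sigma_i\in\ck_\infty$ continuously differentiable on $(0,\infty)$. Traversing $\sigma$ toward the origin at unit speed, in the metric described after \eqref{theta}, gives
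\begin{equation}\label{length}
T^*\le\int_0^\infty\max_i\frac{\sigma_i'(r)}{\Psi_i(\sigma_i(r))}\,dr.
\end{equation}
For example, if all rates coincide and $\Gamma^0(r\one)\le r\one$ for all $r$, then $T^*=T_1$ for every $N$.
\end{remark}

\subsection{Gains Combined by Maximization}
We now specialize to
\begin{equation}\label{maxg}
\Gamma_i(v,s)=\max\Big\{\chi_i(s),\ \max_{j\ne i}\gamma_{ij}(v_j)\Big\},\qquad\chi_i\in\ck_\infty,\quad\gamma_{ij}\in\ck\cup\{0\}.
\end{equation}
Here the shortest-path problem \eqref{theta} has a dual description. Consider a marker at a position $(j,r)$, consisting of a node $j$ and a level $r\ge0$. It has two kinds of moves:
\begin{itemize}
\item It may \emph{descend} to $(j,r')$ with $0\le r'\le r$, which takes time $\tau_j(r)-\tau_j(r')$.
\item It may \emph{jump} to $(i,\gamma_{ij}(r))$ with $i\ne j$, which takes no time.
\end{itemize}
Let $\theta_j(r)$ be the supremum of the total time over all finite sequences of moves from $(j,r)$.

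\begin{thm}\label{thm_max}
Let $\Gamma$ have the form \eqref{maxg}, and let the rates satisfy $T_i<\infty$. Then \eqref{sg} is equivalent to
\begin{equation}\label{cyc}
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_ki_1}(r)\le r\qquad\text{for all $r\ge0$, $k\ge2$ and distinct }i_1,\dots,i_k.
\end{equation}
If \eqref{cyc} holds, then $\theta_j\in\ck$ and $\Theta(v)=\max_j\theta_j(v_j)$ for $v\gg0$. Moreover, along every solution of every admissible network, the continuous positive definite function $W(x)=\max_j\theta_j(V_j(x_j))$ satisfies
\begin{equation}\label{West}
W(x(t))\le\max\Big\{W(x(0))-t,\ \max_j\theta_j(\chi_j(|u|_\infty))\Big\},\qquad t\ge0.
\end{equation}
\end{thm}

\begin{proof}
As in \cite{kj}, let $q_{ij}$ be the pointwise maximum of the compositions of gains along paths from $j$ to $i$ without repeated nodes, with $q_{jj}(r)=r$. These functions are continuous and vanish at zero.

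\emph{Step 1: The cycle condition.} Suppose that \eqref{cyc} fails at some $r$, necessarily positive. It still fails if all gains are multiplied by some $\lambda<1$ close to $1$. Set $v_{i_1}=r$, then $v_{i_k}=\lambda\gamma_{i_ki_1}(r)$, and then $v_{i_l}=\lambda\gamma_{i_li_{l+1}}(v_{i_{l+1}})$ for $l=k-1,\dots,2$. Set the other entries to zero. This gives a nonzero $v\in E(\Gamma^0)$.

Conversely, assume \eqref{cyc}, and let $v\in E(\Gamma^s)$ and $v_i>0$. Either $v_i<\chi_i(s)$, or $v_i<\gamma_{ij}(v_j)$ for some $j$ with $v_j>0$. In the second case, repeat the argument at $j$. A repeated index would contradict \eqref{cyc}, so we reach an index $j$ with $v_j<\chi_j(s)$. Hence $v_i\le\max_jq_{ij}(\chi_j(s))$, which implies \eqref{sg}.

\emph{Step 2: Regularity of $\theta_j$.} By definition, $\theta_j(0)=0$ and, for $r'\le r$ and $i\ne j$,
\begin{equation}\label{dp}
\theta_j(r)\ge\theta_j(r')+\tau_j(r)-\tau_j(r'),\qquad\theta_j(r)\ge\theta_i(\gamma_{ij}(r)).
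\end{equation}
By \eqref{cyc}, deleting a cycle from a walk does not decrease the composition of its gains. A marker started at $(j,r)$ is therefore at a level at most $q_{ij}(r)$ whenever it is at node $i$. Applied with $i=j$ from any intermediate position, this shows that its successive levels at any one node are nonincreasing. In particular, its descents at that node do not overlap.

Let $r'\le r$. Cut a sequence of moves from $(j,r)$ at the first position $(i,\ell)$ with $\ell\le q_{ij}(r')$, if there is one, splitting a descent if necessary. Before the cut, the descents at each node $l$ lie in $[q_{lj}(r'),q_{lj}(r)]$. After the cut, the time is at most $\theta_i(q_{ij}(r'))\le\theta_j(r')$, by \eqref{dp}. Hence
\[
\theta_j(r)\le\theta_j(r')+\sum_l\big[\tau_l(q_{lj}(r))-\tau_l(q_{lj}(r'))\big].
\]
Taking $r'=0$ shows that $\theta_j$ is finite. Together with \eqref{dp}, the inequality then shows that $\theta_j\in\ck$.

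\emph{Step 3: Schedules outlast markers.} Let $z$ be a $\Gamma^0$-schedule with $z(0)\ge v$ and $z(S)=0$, and start a marker at $(j,v_j)$. Whenever the marker is at $(i,\ell)$ at time $t$, we have $\ell\le z_i(t)$. Descents preserve this inequality by the speed limit on $z$, and jumps preserve it because $z(t)$ is a decay point. A marker at level zero can spend no more time, so $\theta_j(v_j)\le S$. Thus $\max_j\theta_j(v_j)\le\Theta(v)$.

\emph{Step 4: An optimal schedule.} Let $v\ge0$ and $s\ge0$. As in the proof of Theorem \ref{thm_main}, choose a decay point $b\ge v$ of $\Gamma^s$. Put $w=\max_j\theta_j(v_j)$ and
\[
m(t)=\max\Big\{w-t,\ \max_j\theta_j(\chi_j(s))\Big\},\qquad z_i(t)=\max\{r\in[0,b_i]:\theta_i(r)\le m(t)\}.
\]
The function $\theta_i\circ z_i=\min\{m,\theta_i(b_i)\}$ is nonincreasing and $1$-Lipschitz. By \eqref{dp}, so is $\tau_i\circ z_i$. Each of the numbers $\chi_i(s)$ and $\gamma_{ij}(z_j(t))$ is at most $b_i$, and its image under $\theta_i$ is at most $m(t)$, again by \eqref{dp}. Each is therefore at most $z_i(t)$. So $z$ is a $\Gamma^s$-schedule, and $z(0)\ge v$.

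For $s=0$ we have $z(w)=0$, so $\Theta(v)\le w$ when $v\gg0$. For $s>|u|_\infty$ and $v=V(x(0))$, we have $z(0)\ge\chi(s)\gg0$, and Lemmas \ref{lem_comp} and \ref{lem_traj} give $W(x(t))\le m(t)$. Letting $s\downarrow|u|_\infty$ proves \eqref{West}.
\end{proof}

\begin{remark}
Take $N=2$ and $u=(u_1,u_2)$. By Lemma \ref{lem_dini}, Assumption 1 of \cite{tkp} implies our Assumption \ref{ass} with gains of the form \eqref{maxg}. Theorems \ref{thm_main} and \ref{thm_max} then give FxT-ISS, with deadline at most $T_1+T_2$, under the sole condition $\gamma_1\circ\gamma_2(r)\le r$. (The order of composition is immaterial for $\ck_\infty$ gains.) This contains \cite[Thm.~1]{tkp}.
\end{remark}

\begin{remark}
The upper bound in \eqref{sum} cannot be lowered without information on the gains. Let $\gamma_{i,i+1}(r)=k^2r$ for $i<N$, with $k>1$ and all other gains zero. A marker can descend from $k$ to $1/k$ at each of the nodes $N,\dots,1$ in turn. Thus $T^*\ge\sum_i[\tau_i(k)-\tau_i(1/k)]$, which tends to $\sum_iT_i$ as $k\to\infty$.
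\end{remark}

\subsection{A Second-Order Illustrative Example}
Let $\psi(r)=r^{1/2}+r^{3/2}$ and $g(r)=e^r/\ln(1+1/r)$, with $g(0)=0$. Both belong to $\ck_\infty$. Consider
\begin{equation}\label{ex}
\begin{aligned}
\dot x_1&=-3\sgn(x_1)\psi(|x_1|)+\psi(g(|x_2|))+u_1,\\
\dot x_2&=-3\sgn(x_2)\psi(|x_2|)+\psi(g^{-1}(|x_1|/2))+u_2.
\end{aligned}
\end{equation}

\begin{prop}\label{prop_ex}
System \eqref{ex} is FxT-ISS with deadline $2\pi$. However, there are no $c>0$, $p\in(0,1)$ and locally Lipschitz positive definite $U:\re^2\to\rp$ such that $DU(x;f(x,0))\le-cU(x)^p$ for all $x$.
\end{prop}
\begin{proof}
Assumption \ref{ass} holds with $V_i=|x_i|$, $\Psi_i=\psi$, and the gains \eqref{maxg} given by $\chi_i=\psi^{-1}$, $\gamma_{12}=g$ and $\gamma_{21}(r)=g^{-1}(r/2)$. Since $\gamma_{12}\circ\gamma_{21}(r)=r/2$ and $\tau_i(r)=2\arctan\sqrt r$, Theorems \ref{thm_main} and \ref{thm_max} give the first assertion.

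Suppose that $U$ exists. Choose an open ball about the origin on which $|f(\cdot,0)|\le1$ and $U$ is $L$-Lipschitz. An unforced solution from a point $\xi$ of this ball needs time at least $|\xi|$ to reach the origin. By the Lyapunov inequality, it needs time at most $U(\xi)^{1-p}/(c(1-p))$. Also, $cU(\xi)^p\le-DU(\xi;f(\xi,0))\le L|f(\xi,0)|$. Hence, for some constant $C$,
\[
|\xi|\le C|f(\xi,0)|^{(1-p)/p}.
\]
For small $r>0$, take $\xi=(\xi_1,r)$, where $\xi_1>0$ solves $3\psi(\xi_1)=\psi(g(r))$. Since $\psi(a/9)\le\psi(a)/3$, we have $g(r)/9\le\xi_1\le g(r)$. Thus $f_1(\xi,0)=0$ and $|f_2(\xi,0)|\le3\psi(r)$. It follows that $g(r)\le9C(3\psi(r))^{(1-p)/p}$. This is false for small $r$, because $g(r)\sim1/\ln(1/r)$.
\end{proof}

The proof of \cite[Thm.~1]{tkp} constructs a function $U$ of the kind just excluded. That theorem therefore does not apply to \eqref{ex}, whatever subsystem Lyapunov functions and majorants are chosen.

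\section{FIXED-TIME GRADIENT PLAY IN DIAGONALLY DOMINANT GAMES}\label{sec_game}
We apply Theorem \ref{thm_main} to the decoupled Nash-seeking dynamics of \cite[Sec.~V]{tkp}, with measurement errors $u_i$ added. There are $M$ players with actions $a_i\in\re$ and a plant with state $y$:
\begin{equation}\label{game}
\dot y=P(y,a),\qquad\dot a_i=-\mathcal F(\mathcal G_i(y,a)+u_i),\qquad\mathcal F(r)=\sgn(r)(|r|^p+|r|^q),
\end{equation}
where $0<p<1<q$. The function $\mathcal G_i$ is player $i$'s feedback estimate of its own cost gradient. We place the Nash equilibrium and its steady state at the origin. Each player is treated as a subsystem, and the plant as subsystem $N=M+1$.

\begin{assumption}\label{ass_game}
The maps $P$ and $\mathcal G_i$ are continuous and vanish at the origin. There are constants $\gamma,K_i,L_{ij}\ge0$ and $\mu_i,\eta>0$, a vector $d\gg0$ in $\re^M$, and a rate $\Psi_N$ with $T_N<\infty$, such that for all $y$, $a$ and $i\in[M]$:
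\begin{enumerate}
\item $y^\top P(y,a)\le-|y|\Psi_N(|y|)$ whenever $|y|\ge\gamma|a|$;
\item $\sgn(a_i)\mathcal G_i(y,a)\ge\mu_i|a_i|-\sum_{j\ne i}L_{ij}|a_j|-K_i|y|$;
\item $\sum_{j\ne i}L_{ij}d_j+K_i\gamma|d|<(\mu_i-\eta)d_i$.
\end{enumerate}
\end{assumption}

The sums run over the other players. Diagonal dominance here takes the place of the strongly convex potential assumed in \cite[Thm.~3]{tkp}, so the following result complements that theorem.

\begin{thm}
Under Assumption \ref{ass_game}, system \eqref{game} is FxT-ISS with deadline
\[
T_N+\frac{\max_id_i}{\eta\min_id_i}\left(\frac1{1-p}+\frac1{q-1}\right).
\]
\end{thm}
\begin{proof}
For $i\in[M]$, take $V_i=|a_i|$ and $\Psi_i(r)=\mathcal F(\eta r)$. Take $V_N=|y|$ and
\[
\Gamma_i(v,s)=\frac{\sum_{j\in[M]\setminus\{i\}}L_{ij}v_j+K_iv_N+s}{\mu_i-\eta},\qquad\Gamma_N(v,s)=\gamma|(v_1,\dots,v_M)|+s.
\]
For a player, the premise of \eqref{imp} gives $\sgn(a_i)(\mathcal G_i+u_i)\ge\eta|a_i|$. For the plant, it gives $|y|\ge\gamma|a|$. So Assumption \ref{ass} holds.

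Append to $d$ an entry slightly larger than $\gamma|d|$, and call the result $\bar d$. By item 3), there are $\lambda<1$ and $C>0$ with $\Gamma(r\bar d,s)\le(\lambda r+Cs)\bar d$ for all $r,s\ge0$. If $0\ne v\in E(\Gamma^s)$ and $r=\max_iv_i/\bar d_i$, a maximizing index gives $r<\lambda r+Cs$. This proves \eqref{sg}, so Theorem \ref{thm_main} applies. Finally, \eqref{length} with $\sigma(r)=r\bar d$ gives
\[
T^*\le T_N+\int_0^\infty\frac{\max_id_i}{\mathcal F(\eta r\min_id_i)}\,dr,
\]
which is at most the stated deadline.
\end{proof}

\section{CONCLUSION}\label{sec_con}
For finite networks with fixed-time Lyapunov inequalities in implication form, the gain operators that guarantee FxT-ISS are exactly those that guarantee ISS. The best deadline that the gains and rates can certify is the value of a shortest-path problem, and it is at most the sum of the subsystem deadlines. We have not treated infinite networks. Dissipative Lyapunov inequalities also deserve a separate study, since they limit how fast a subsystem can be driven upward and may therefore certify shorter deadlines.

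\section{APPENDIX}
\begin{lemma}\label{lem_traj}
For a solution of an admissible network with $|u|_\infty\le s$, the map $v(t)=V(x(t))$ is a $\Gamma^s$-trajectory.
\end{lemma}
\begin{proof}
Suppose that $v_i(t)>0$ and $v_i(t)\ge\Gamma_i(v(t),s)$. Let $C$ be the convex hull of the compact set $\{f_i(x(t),w):|w|\le s\}$. By \eqref{imp}, monotonicity of $\Gamma$ and convexity of $V_i^\circ(x_i(t);\cdot)$,
\[
V_i^\circ(x_i(t);c)\le-\Psi_i(v_i(t))\qquad\text{for all }c\in C.
\]
By continuity of $f_i$, the distance from $(x_i(t+h)-x_i(t))/h$ to $C$ tends to zero as $h\downarrow0$. Every sequence $h\downarrow0$ thus has a subsequence along which this quotient converges to some $c\in C$. Since $V_i$ is locally Lipschitz, the upper limit of $(v_i(t+h)-v_i(t))/h$ along that subsequence is at most $V_i^\circ(x_i(t);c)$. Hence $D^+v_i(t)\le-\Psi_i(v_i(t))$. The claim follows from $\tau_i'=1/\Psi_i$ on $(0,\infty)$.
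\end{proof}

\begin{lemma}\label{lem_dini}
If $\Gamma$ has the form \eqref{maxg}, then Assumption \ref{ass} is unchanged when $V_i^\circ$ is replaced by $DV_i$ for all $i$.
\end{lemma}
\begin{proof}
One direction follows from $DV_i\le V_i^\circ$. For the other, assume the Dini version. Apply it to subsystem $j$ with the input and all other states equal to zero. It shows that every $x_j\ne0$ has points arbitrarily close to it at which $V_j$ is smaller.

Let $(x,u)$ satisfy the premise of \eqref{imp}, with $x_i\ne0$. Move every nonzero $x_j$, $j\ne i$, to such a point, and shrink $u$ slightly. Every positive term in \eqref{maxg} then decreases strictly. We obtain $(x^k,u^k)\to(x,u)$ with $x_i^k=x_i$ for which the premise is strict.

For fixed $k$, the premise remains true when $x_i$ is replaced by a nearby point. At points where $V_i$ is differentiable, the Dini derivative is given by the gradient. The gradient formula for $V_i^\circ$ and the continuity of $f_i$ therefore give $V_i^\circ(x_i;f_i(x^k,u^k))\le-\Psi_i(V_i(x_i))$. Let $k\to\infty$.
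\end{proof}

\begin{lemma}\label{lem_kl}
If system \eqref{sys} satisfies (P1)--(P3) with $0<T^*<\infty$, then it is FxT-ISS with deadline $T^*$.
\end{lemma}
\begin{proof}
Set
\[
T(r)=\min\Big\{T^*,\ rT^*+\int_1^2\ct(\lambda r)\,d\lambda\Big\}.
\]
By (P3) and monotonicity of $\ct$, this function is continuous, nondecreasing and positive for $r>0$. It satisfies $T(0)=0$, $T\ge\ct$, and $T(r)=T^*$ for $r\ge1$. Let $F(r)=\max\{|f(\xi,0)|:|\xi|\le A(r)\}$. Choose a continuous, strictly increasing, unbounded function $\alpha\ge\max\{F,2A/T^*\}$, and put
\begin{equation}\label{beta}
\beta(r,t)=\alpha(r)[T(r)-t]_+.
\end{equation}
This $\beta$ has the required form. An unforced solution with $|x(0)|=r$ has speed at most $F(r)$ and vanishes from time $T(r)$ on. It therefore satisfies $|x(t)|\le\beta(r,t)$.

Let $\varrho_0(s)$ be the supremum of $[|x(t)|-\beta(|x(0)|,t)]_+$ over all $t\ge0$ and all solutions with $|u|_\infty\le s$. This function is nondecreasing. It suffices to show that it is finite and tends to zero as $s\downarrow0$, since it then has a majorant $\varrho\in\ck$.

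If $r=|x(0)|\ge\max\{1,s\}$ and $t\le T^*/2$, then $|x(t)|\le A(r)\le\beta(r,t)$. Hence
\[
\varrho_0(s)\le\max\{A(\max\{1,s\}),\,B(T^*/2,s)\}<\infty.
\]
Suppose that $\varrho_0$ does not tend to zero. Then there are $\varepsilon>0$, times $t_k$ and solutions $x^k$ with $1\ge|u^k|_\infty\to0$ such that
\begin{equation}\label{viol}
|x^k(t_k)|\ge\beta(r_k,t_k)+\varepsilon,\qquad r_k=|x^k(0)|.
\end{equation}
We may assume $t_k\le T^*$, because otherwise we can restart $x^k$ at time $t_k-T^*$ and use $\beta(\cdot,T^*)=0$. Passing to a subsequence, let $t_k\to\bar t$ and $r_k\to\bar r\in[0,\infty]$.

If $\bar r<\infty$, then (P1) and compactness give an unforced solution with $|x(\bar t)|\ge\beta(|x(0)|,\bar t)+\varepsilon$, a contradiction.

If $\bar r=\infty$, then $t_k>T^*/2$ for large $k$, by the observation above. Thus $\alpha(r_k)(T^*-t_k)\le B(T^*/2,1)$, which forces $\bar t=T^*$. By (P2) and compactness, a subsequence converges to an unforced solution $x$ on $(0,\infty)$ with $|x(T^*)|\ge\varepsilon$. Applying (P3) from any time $\delta>0$ gives $x(T^*+\delta)=0$. This contradicts the continuity of $x$.
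\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_ft}]
In the proof of Theorem \ref{thm_main}, finiteness of the $T_i$ was needed only for (P2) and for the application of Lemma \ref{lem_kl}. Necessity and the assertions on $\Theta$ therefore carry over. Under \eqref{sg}, so do (P1), the finiteness of $\ct$, and $\ct(r)\to0$ as $r\downarrow0$. By \eqref{bd2}, there are nondecreasing functions $B$ and $S$ such that
\[
|x(t)|\le B(s)\qquad\text{whenever }|x(0)|\le r,\quad|u|_\infty\le s\le r,\quad t\ge S(r).
\]
Put $S_1(r)=S(\max\{r,1\})+\ct(B(1))$. Choose $T\in\ck$ with $T\ge\ct$ and $T(r)\ge S_1(r)+1$ for $r\ge1$. Define $\beta$ by \eqref{beta} with a continuous strictly increasing $\alpha\ge\max\{F,A\}$, and define $\varrho_0$ as before. Unforced solutions again satisfy $|x(t)|\le\beta(|x(0)|,t)$.

Let $s\ge1$, $|u|_\infty\le s$ and $r=|x(0)|\ge s$. Then $|x(t)|>\beta(r,t)$ is possible only if $t>T(r)-1\ge S_1(r)$. Hence $\varrho_0(s)\le\max\{A(s),B(s)\}$ for $s\ge1$.

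It remains to exclude a sequence as in \eqref{viol}. If $t_k\le S_1(r_k)$ for infinitely many $k$, then these $k$ have $r_k<1$ and $t_k\le S_1(1)$, and compactness gives a contradiction as before. Otherwise, for large $k$, we have $|x^k(t)|\le B(1)$ for all $t\ge t_k-\ct(B(1))$. Restart $x^k$ at that time and pass to the limit. We obtain an unforced solution with $|x(0)|\le B(1)$ that is nonzero at time $\ct(B(1))$, which is impossible.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bhat} S. P. Bhat and D. S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.
\bibitem{andrieu} V. Andrieu, L. Praly, and A. Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 47, 2008.
\bibitem{polyakov} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
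\bibitem{jtp} Z.-P. Jiang, A. R. Teel, and L. Praly, ``Small-gain theorem for ISS systems and applications,'' \emph{Math. Control Signals Syst.}, vol. 7, 1994.
\bibitem{jmw} Z.-P. Jiang, I. M. Y. Mareels, and Y. Wang, ``A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems,'' \emph{Automatica}, vol. 32, 1996.
\bibitem{drw} S. N. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol. 48, 2010.
\bibitem{kj} I. Karafyllis and Z.-P. Jiang, ``A vector small-gain theorem for general non-linear control systems,'' \emph{IMA J. Math. Control Inf.}, vol. 28, 2011.
\bibitem{kz} C. Kawan and M. Zamani, ``A small-gain theory for infinite networks via infinite-dimensional gain operators,'' arXiv:2112.05809, 2021.
\bibitem{ito} H. Ito and Z.-P. Jiang, ``Necessary and sufficient small gain conditions for integral input-to-state stable systems: A Lyapunov perspective,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
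\bibitem{survey} Z.-P. Jiang and T. Liu, ``Three decades of the nonlinear ISS small-gain theorem: Theory, methodologies and applications,'' arXiv:2612.33852, 2026.
\bibitem{hong} Y. Hong, Z.-P. Jiang, and G. Feng, ``Finite-time input-to-state stability and applications to finite-time control design,'' \emph{SIAM J. Control Optim.}, vol. 48, 2010.
\bibitem{llj} H. Li, T. Liu, and Z.-P. Jiang, ``A Lyapunov-based small-gain theorem for a network of finite-time input-to-state stable systems,'' \emph{IEEE Trans. Autom. Control}, vol. 69, pp. 1052--1059, 2024.
\bibitem{pav} S. S. Pavlichkov, ``A small gain theorem for finite-time input-to-state stability of infinite networks and its applications,'' \emph{Visnyk V. N. Karazin Kharkiv Nat. Univ., Ser. Math., Appl. Math. Mech.}, vol. 94, pp. 40--59, 2021.
\bibitem{lopez} F. Lopez-Ramirez, D. Efimov, A. Polyakov, and W. Perruquetti, ``Finite-time and fixed-time input-to-state stability: Explicit and implicit approaches,'' \emph{Syst. Control Lett.}, vol. 144, 2020.
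\bibitem{zim} K. Zimenko \emph{et al.}, ``On small-gain theorem for interconnected finite/fixed-time input-to-state stable systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2024.
\bibitem{tkp} M. Tang, M. Krstic, and J. I. Poveda, ``A Lyapunov-based small-gain theorem for fixed-time ISS: Theory, optimization, and games,'' arXiv:2512.21314, 2025.
\bibitem{zim2} K. Zimenko \emph{et al.}, ``Exponential, finite-time and fixed-time small-gain theorems for interconnected systems,'' \emph{Automatica}.
\bibitem{rp} S. Rubaiyat and J. I. Poveda, ``Fixed-time ISS for interconnected discrete-time systems,'' Parts I and II, arXiv:2610.00657 and arXiv:2610.00660, 2026.
\bibitem{tkp0} M. Tang, M. Krstic, and J. I. Poveda, ``A Lyapunov-based small-gain theorem for fixed-time stability,'' in \emph{Proc. American Control Conf.}, 2026; arXiv:2511.23474.
\bibitem{rrd} A. Rantzer, B. S. R\"uffer, and G. Dirr, ``Separable Lyapunov functions for monotone systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2013.
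\bibitem{clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{garg} K. Garg, ``Equivalence of finite- and fixed-time stability to asymptotic stability,'' arXiv:2603.22802, 2026.
\end{thebibliography}
\end{document}
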